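# Distributionally Robust Bayesian Optimization with Vanishing Approximation Error and Optimal Scaling in the Number of Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In *distributionally robust Bayesian optimization* (DRBO), the regret bound for the fast algorithm of Tay et al. (2022) has two terms linear in the horizon $T$: one from approximating the worst-case expected value and one from distribution shift. We reduce the first to $\tilde O(\sqrt T)$. We replace the second by a coverage gap, which vanishes when the true distribution covers a worst-case one and has order $\epsilon$ instead of $\sqrt\epsilon$ for $\chi^2$-balls of radius $\epsilon$. The running time is at most linear in the number of contexts for all four of their distribution distances. It is independent of that number for $\chi^2$, and also for total variation and maximum mean discrepancy when the true distribution is fixed. Lower bounds show that the remaining linear regret term is tight over kernels, and that the exponent of the number of contexts is optimal in every case.

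## 1. Introduction

*Bayesian optimization* (BO) maximizes an unknown function from a small number of noisy evaluations. Often the outcome $f(x,c)$ depends both on an *action* $x\in\mathcal X$ and on an uncontrolled *context* $c\in\mathcal C$. A grower chooses a fertilizer, for example, but not the weather.

DRBO (Kirschner et al., 2020; Nguyen et al., 2020) guards against a wrong model of the context. It evaluates each action by its *worst-case expected value* over a ball of distributions around a reference. Computing this value is costly, because $|\mathcal C|$ typically grows exponentially with the dimension of $c$.

Tay et al. (2022) proposed a fast substitute called MINIMAXAPPROX. It covers *maximum mean discrepancy* (MMD), *total variation* (TV), the $\chi^2$-divergence, and the Wasserstein metric ($\mathcal W$). Their Theorem 4 bounds the cumulative robust regret, with probability at least $1-\delta$, by

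$$R_T\le 4\beta_T\sqrt{T\big(\gamma_T+4\log\tfrac{12}{\delta}\big)}+\sum_{t=1}^T\big(2B'_{d,t}\epsilon_{d,t}+2A^{\max}_{d,t}\big).\tag{1}$$

Here $A^{\max}_{d,t}$ bounds their approximation error, and the other symbols are defined in Sec. 3. Neither summand need shrink with $t$. The error has a real cost: MINIMAXAPPROX can incur linear regret even when all contexts are observed equally often (Sec. 7).

This paper improves both summands and the running time. Two observations drive the result. In iteration $t$, the worst-case expected value is needed only to accuracy about $t^{-1/2}$. Moreover, for TV and MMD, the contexts already observed can stand in for every distribution that the true one covers, so the rest of $\mathcal C$ need not be searched. Our contributions are:

- A score function, SAMPLEAPPROX, with the running times in Table 1 (Sec. 4).
- A regret bound in the setting of (1) whose only linear term is a coverage gap, together with a matching lower bound (Sec. 5).
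- Lower bounds showing that Table 1 removes the dependence on $|\mathcal C|$ exactly when this is possible (Sec. 6).

*Table 1.* Order of the time per action in iteration $t$, including the confidence bounds. The baseline scoring costs are those reported by Tay et al. (2022). A dagger means that no algorithm with our regret guarantee has a smaller exponent of $|\mathcal C|$ in its total time.

| $d$ | EXACT | MINIMAXAPPROX | Ours, varying true distribution | Ours, fixed true distribution |
|---|---|---|---|---|
| MMD | $t\lvert\mathcal C\rvert+\lvert\mathcal C\rvert^3$ | $t\lvert\mathcal C\rvert+\lvert\mathcal C\rvert^2$ | $t\lvert\mathcal C\rvert$ † | $t^3$ |
| TV | $t\lvert\mathcal C\rvert+\lvert\mathcal C\rvert^3$ | $t\lvert\mathcal C\rvert$ | $t\lvert\mathcal C\rvert$ † | $t^3$ |
| $\chi^2$ | $t\lvert\mathcal C\rvert+\lvert\mathcal C\rvert^3$ | $t\lvert\mathcal C\rvert$ | $t^3$ | $t^3$ |
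| $\mathcal W$ | $t\lvert\mathcal C\rvert+\lvert\mathcal C\rvert^6$ | $t\lvert\mathcal C\rvert+\lvert\mathcal C\rvert^2$ | $t\lvert\mathcal C\rvert$ † | $t\lvert\mathcal C\rvert$ † |

## 2. Related Work

Kirschner et al. (2020) proved (1) without $A^{\max}_{d,t}$ for MMD by solving the inner problem exactly. They expected the shift term to be unavoidable in general but harmless under sufficient coverage, and left a precise formulation open. Husain et al. (2023) gave tractable acquisition functions for $\varphi$-divergences, with regret that is sublinear for decaying margins. Huang et al. (2024), Micheli et al. (2025), and Ramazyan & Derkach (2026) treat continuous contexts, but measure regret under the true distribution instead of robust regret. Inatsu (2025) obtained sublinear Bayesian regret for robustness measures when every context has positive probability.

Several of our ingredients come from earlier work. Levy et al. (2020) analyzed subsampling for $\chi^2$-balls. Chen et al. (2026) compute Wasserstein worst-case expectations by budget allocation. Zhu et al. (2021) derived the MMD dual and proposed restricting the adversary to sampled points, while warning that such a restriction can destroy robustness. Theorem 5 bounds its cost when those points include the observed contexts. Splitting a distribution into covered and uncovered parts follows offline reinforcement learning (Xie et al., 2021).

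## 3. Distributionally Robust Bayesian Optimization (DRBO)

The sets $\mathcal X$ and $\mathcal C$ are finite, and $f_x:=f(x,\cdot)$. The function $f$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel $k\le1$. We know a bound $F\ge\max|f|$; the choice $F=B$ is always valid. Let $\mathcal P(\mathcal Z)$ be the set of distributions supported in $\mathcal Z\subseteq\mathcal C$, and let $\|h\|_p^2:=\sum_c p(c)h(c)^2$.

The distance $d(q,p)$ is one of the following:

- MMD: $\|q-p\|_M:=\sqrt{(q-p)^\top M(q-p)}$, where $M$ is the positive definite Gram matrix of a kernel $k_M\le1$ on $\mathcal C$.
- TV: $\|q-p\|_1$.
- $\chi^2$: $\frac12\|q/p-1\|_p^2$, taken to be infinite unless $q\ll p$.
- $\mathcal W$: the optimal transport cost under a norm.

In iteration $t$, the environment announces a *reference distribution* $p_t$ and a *margin* $\epsilon_t>0$. These define $\mathcal U_t:=\{q\in\mathcal P(\mathcal C):d(q,p_t)\le\epsilon_t\}$. The learner selects $x_t$, and the environment then selects a *true distribution* $p_t^*\in\mathcal U_t$. The learner observes $c_t\sim p_t^*$ and $y_t=f(x_t,c_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$. All choices may depend on the past. Define

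$$V(\epsilon,g;p,\mathcal Z):=\min\{q^\top g:q\in\mathcal P(\mathcal Z),\ d(q,p)\le\epsilon\},\qquad V_t(g):=V(\epsilon_t,g;p_t,\mathcal C).$$

The *cumulative robust regret* is $R_T:=\sum_{t\le T}\big(\max_xV_t(f_x)-V_t(f_{x_t})\big)$.

Let $\mu_t$ and $\sigma_t$ be the Gaussian process posterior mean and standard deviation given the first $t-1$ observations, whose Gram matrix is $K_t$. As in Kirschner et al. (2020), the regularization parameter is 1. Let $\gamma_T$ be the maximum of $\log\det(I+K)$ over Gram matrices $K$ of $T$ points, and set

$$\beta_t:=\sigma\sqrt{\log\det(I+K_t)+2\log\tfrac2\delta}+B,\qquad \Gamma_T:=4\beta_T\sqrt{T\big(\gamma_T+\log\tfrac4\delta\big)},\qquad L_t:=\log\frac{32|\mathcal X|t^3}{\delta}.$$

Thus $\Gamma_T$ is at most the first term of (1).

Put $\epsilon_{d,t}:=\sqrt{\epsilon_t}$ for $\chi^2$ and $\epsilon_{d,t}:=\epsilon_t$ otherwise. Every $q\in\mathcal U_t$ satisfies

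$$|(q-p_t)^\top g|\le\epsilon_{d,t}N_d(g),\tag{2}$$

where $N_d(g)$ is $\|g\|_{M^{-1}}$ for MMD, half the range of $g$ for TV, $\sqrt{2\operatorname{Var}_{p_t}(g)}$ for $\chi^2$, and the Lipschitz constant of $g$ for $\mathcal W$. These quantities bound the *worst-case sensitivities* of Gotoh et al. (2020).

In the same order, $B'_{d,t}$ in (1) equals $\|f_{x_t}\|_{M^{-1}}$, $\|f_{x_t}\|_2$, $\sqrt2\|f_{x_t}\|_2$, and $\|f_{x_t}\|_2$ divided by the least distance between two contexts. Hence $N_d(f_{x_t})\le B'_{d,t}$ in the first three cases, and $N_d(f_{x_t})\le\sqrt2B'_{d,t}$ for $\mathcal W$. The factor $\sqrt2$ is not a loss. Step (91) of Tay et al. concerns two distributions that may be $2\epsilon_t$ apart, so for $\mathcal W$ their argument gives $4B'_{d,t}\epsilon_t$.

## 4. Fast Approximation of the Worst-case Expected Value by Sampling

**Algorithm 1** DRBO with SAMPLEAPPROX. For $t=1,2,\dots$:

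1. Receive $p_t$ and $\epsilon_t$. Draw $t$ independent contexts from $p_t$, and let $\hat p_t$ be their empirical distribution. This uses no evaluation of $f$.
2. Set $\mathcal Z_t:=\mathcal C$ in mode FULL, or $\mathcal Z_t:=\operatorname{supp}\hat p_t\cup\{c_1,\dots,c_{t-1}\}$ in mode SEEN.
3. Let $u_x^t$ be $\mu_t(x,\cdot)+\beta_t\sigma_t(x,\cdot)$ clipped to $[-F,F]$. Evaluate it only on $\mathcal Z_t$.
4. Select $x_t\in\arg\max_x\alpha_t(u_x^t)$, observe $(c_t,y_t)$, and update the posterior.

For TV, $\chi^2$, and $\mathcal W$, the score is $\alpha_t(u):=V(\epsilon_t,u;\hat p_t,\mathcal Z_t)$. For $\chi^2$ the two modes give identical scores, because every feasible $q$ is supported in $\operatorname{supp}\hat p_t$.

For MMD, we enlarge the margin to $\rho_t:=\epsilon_t+\kappa_t$, where $\kappa_t:=3\sqrt{L_t/t}$ in mode FULL and $\kappa_t:=35L_t/\sqrt t$ in mode SEEN. We then replace the ball by one halfspace at a time, as in Blackwell's (1956) approachability. Starting from $z_0:=0$, compute for $j=1,\dots,t$

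$$q_j\in\arg\min\big\{q^\top u:q\in\mathcal P(\mathcal Z_t),\ z_{j-1}^\top M(q-\hat p_t)\le\rho_t\|z_{j-1}\|_M\big\},\qquad z_j:=z_{j-1}+q_j-\hat p_t.\tag{3}$$

The score is $\alpha_t(u):=t^{-1}\sum_jq_j^\top u$.

We count an arithmetic operation, a kernel or norm evaluation, and a draw from $p_t$ as one step each. If no sampler is supplied, building one costs $O(|\mathcal C|)$ per distinct reference, shared by all actions.

**Proposition 1.** *For each distance, $\alpha_t(u)$ can be computed in $O(t|\mathcal Z_t|)$ time. For MMD,*

$$V(\rho_t+2/\sqrt t,u;\hat p_t,\mathcal Z_t)\le\alpha_t(u)\le V(\rho_t,u;\hat p_t,\mathcal Z_t).$$

See Appendix A.1 for the proof. In mode FULL, incremental posterior updates also cost $O(t|\mathcal C|)$ per action. In mode SEEN, there are fewer than $2t$ confidence bounds per action, each costing $O(t^2)$. This gives Table 1.

## 5. Theoretical Analysis

We first bound the error of the score, then define the coverage gap, and finally combine the two. Let

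$$D_t:=\begin{cases}F&\text{for TV and }\mathcal W,\\ F(1+3\sqrt{\epsilon_t})&\text{for }\chi^2,\\ 2\min\{\max_x\|f_x\|_{M^{-1}},\,2F/\epsilon_t\}&\text{for MMD},\end{cases}$$

and put $D:=\max_{t\le T}D_t$ and $\eta_t:=4D_t\sqrt{L_t/t}$.

**Proposition 2.** *In mode FULL, with probability at least $1-\delta/4$, for all $t$ and $x$ such that $u_x^t\ge f_x$,*

$$V_t(f_x)-\eta_t\le\alpha_t(u_x^t)\le V_t(u_x^t)+\eta_t.$$

See Appendix A.2 for the proof. Even for $\mathcal W$, the error does not depend on the dimension or diameter of $\mathcal C$.

Call a vector $w\ge0$ *$\lambda$-covered* in iteration $t$ if $\sum_cw(c)^2/p_t^*(c)\le\lambda$, with $0/0:=0$. For $\lambda\ge1$ and $P\ge F$, define the *coverage gap*

$$G_t(\lambda,P):=\min\big\{w^\top f_{x_t}+P(1-\mathbf 1^\top w):q\in\mathcal U_t,\ w\le q,\ w\text{ is }\lambda\text{-covered}\big\}-V_t(f_{x_t}).$$

This is the increase in the worst-case expected value when uncovered mass is valued at $P$. Write $G_t(\lambda):=G_t(\lambda,F)$. Also define the *uncovered mass*

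$$\Delta_t(\lambda):=\max_{q\in\mathcal U_t}\min\{1-\mathbf 1^\top w:w\le q,\ w\text{ is }\lambda\text{-covered}\}.$$

**Proposition 3.** *For all $\lambda\ge1$ and $P\ge F$:*

1. *$G_t(\lambda,P)\le2\epsilon_{d,t}N_d(f_{x_t})$.*
2. *$G_t(\lambda,P)=0$ if some distribution attaining $V_t(f_{x_t})$ is $\lambda$-covered.*
3. *$G_t(\lambda)\le2F\Delta_t(\lambda)$. For $\chi^2$, $G_t(2)\le9F\epsilon_t$.*

See Appendix A.3 for the proof. We can now state the main result.

**Theorem 4.** *Run Algo. 1 in mode FULL with any of the four distances, or in mode SEEN with $\chi^2$. With probability at least $1-\delta$, simultaneously for all $T$ and all $\lambda\ge1$,*

$$R_T\le\sqrt\lambda\,\Gamma_T+\sum_{t=1}^TG_t(\lambda)+16D\sqrt{TL_T}.$$

See Appendix A.4 for the proof. The algorithm does not use $\lambda$, so the best value applies automatically. Three choices are of interest.

- With $\lambda=1$, we recover (1) with the linear term $\sum_t2A^{\max}_{d,t}$ replaced by $16D\sqrt{TL_T}$.
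- With $\lambda=2$ and $\chi^2$, the linear term is at most $9F\sum_t\epsilon_t$. The shift term of (1) is $2\sqrt2\sum_t\|f_{x_t}\|_2\sqrt{\epsilon_t}$, and $\|f_{x_t}\|_2$ can reach $F\sqrt{|\mathcal C|}$.
- If the worst-case distributions are $\lambda$-covered, no linear term remains, even for fixed margins. For the squared exponential kernel, $R_T=\tilde O(\sqrt{\lambda T})$. For $\chi^2$, it suffices that $p_t^*\ge(1+2\epsilon_t)p_t/\lambda$.

The next result removes $|\mathcal C|$ from the running time for two more distances. The references and margins may still be chosen adaptively.

**Theorem 5.** *Suppose that $p_t^*=p^*$ for all $t$, where $p^*$ is fixed and unknown. Run Algo. 1 in mode SEEN with TV or MMD. With probability at least $1-\delta$, simultaneously for all $T$ and all $\lambda\ge1$,*

$$R_T\le\sum_{t=1}^TG_t(\lambda,P_t)+O\Big(\sqrt{\lambda L_T}\,\Gamma_T+\big(\sqrt\lambda F+D+D'\big)L_T\sqrt T\Big).$$

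*The implied constant is absolute. For TV, $P_t=F$ and $D'=0$. For MMD, $P_t=F+4F/\epsilon_t$ and $D'=(\sqrt\lambda-1)F/\min_{t\le T}\epsilon_t$.*

See Appendix A.5 for the proof. Parts 1 and 2 of Proposition 3 hold for every $P$, so the linear term is still at most the shift term and still vanishes under coverage.

For the lower bound, fix any $\mathcal U_t=\mathcal U$ and $p_t^*=p^*\in\mathcal U$, both known to the learner, and drop the index of $\Delta_t$. For all sufficiently large $\lambda$, $\Delta(\lambda)$ equals $\Delta(\infty):=\max_{q\in\mathcal U}q(\{c:p^*(c)=0\})$.

**Theorem 6.** *In each case below, there is a kernel $k\le1$ of rank at most $|\mathcal X|$ such that every algorithm incurs the stated regret on some $f$ with $|f|\le F$ and norm at most $\sqrt{|\mathcal X|}F$.*

1. *If $|\mathcal X|=2$ and $T\ge\sigma^2/(4F^2)$, then $\mathbb ER_T\ge\frac18\inf_{\lambda\ge1}\{\sigma\sqrt{\lambda T}+2FT\Delta(\lambda)\}$.*
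2. *For any $|\mathcal X|$ and $T$, $\mathbb ER_T\ge(1-1/|\mathcal X|)\,2FT\Delta(\infty)$.*

See Appendix A.6 for the proof. In part 1, $\gamma_T=O(\log T)$. Hence Theorem 4 and Proposition 3 match it up to logarithms when $F/\sigma$ and $D/\sigma$ are bounded. Part 2 shows that the coefficient $2F\Delta(\infty)$ is sharp, including its constant.

For $\chi^2$ with $\epsilon\le1/2$, take two contexts and let $p^*$ omit one that has reference mass $2\epsilon/(1+2\epsilon)$. Then $2F\Delta(\infty)=8F\epsilon/(1+2\epsilon)$. So the bound $9F\epsilon$ is within a factor tending to $9/8$ of optimal as $\epsilon\to0$.

## 6. Selection of Distribution Distance

Tay et al. (2022) advise choosing $d$ by the notion of risk it induces. When $\mathcal C$ is too large to enumerate, there is also a computational criterion.

Suppose that the algorithm knows $\mathcal X$, $|\mathcal C|$, the margin, and formulas for $k$, $d$, and even $f$. It accesses the list $\mathcal C_1,\dots,\mathcal C_{|\mathcal C|}$ through *probes*. A probe either names an index $j$ or draws one from $p_t$, and returns $(j,\mathcal C_j,p_t(\mathcal C_j))$. Each observed context is revealed in the same form at no cost.

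**Theorem 7.** *In each case below, every algorithm with the stated total probe budget incurs the stated regret on some instance with $B=F=1$, a rank-one kernel, and a constant margin.*

1. *Let $d$ be TV, MMD, or $\mathcal W$, and let $|\mathcal C|\ge8T$. With at most $|\mathcal C|/8$ probes, $\mathbb ER_T\ge T/4$ on an instance with $|\mathcal X|=4T$ and $G_t(1)=0$ for all $t$.*
2. *Let $d=\mathcal W$ and $|\mathcal C|=rn$, for integers $r\ge2$ and $n\ge2^{r+4}$. With at most $\frac12|\mathcal C|^{1-1/r}-T$ probes, $\mathbb ER_T\ge2^{-r-4}T$ on an instance with $|\mathcal X|=2$, uniform $p_t=p_t^*$, and $\sum_{t\le T}G_t(r)\le1$.*

See Appendix A.7 for the proof. For fixed $r$, Theorem 4 gives regret $\tilde O(\sqrt T)$ on these instances, uniformly in $|\mathcal C|$. No algorithm with total time $|\mathcal C|^a\operatorname{poly}(T,|\mathcal X|)$ and $a<1$ can do the same. To see this, fix $r>1/(1-a)$, take $T$ large, and let $|\mathcal C|\to\infty$.

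Thus $\chi^2$ never requires a scan of the contexts. TV and MMD can require one only when the true distribution varies. The Wasserstein metric can require nearly a full scan even without any distribution shift.

## 7. Example and Discussion

**Linear regret of MINIMAXAPPROX.** Take TV with $\epsilon_t=1/2$, three contexts, and uniform $p_t=p_t^*$. Let $f_1=(0,1,2)$, $f_2\equiv17/32$, and $k=f\otimes f/4$. Since $V_t(f_1)=1/2$, action 2 is optimal.

Equation (5) of Tay et al. scores $f_1$ as $1+\frac14(-\frac34-1)=9/16$ and $f_2$ as $17/32$. This score is positively homogeneous. Whenever the confidence bounds hold, the upper confidence bound is a positive multiple of $f$. MINIMAXAPPROX then always selects action 1, and $R_T=T/32$. In contrast, $G_t(3)=0$, so Theorems 4 and 5 give $\tilde O(\sqrt T)$.

**Limitations.** We do not improve the order of $\Gamma_T$. The kernels in Theorem 6 are chosen adversarially, so a particular smooth kernel may allow smaller regret. Part 1 of Theorem 7 lets $p_t^*$ depend on $x_t$, and part 2 uses a context set of large diameter. We have not optimized constants or run experiments.

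## 8. Conclusion

Fast DRBO does not require a persistent approximation error. SAMPLEAPPROX leaves only a linear regret term that is unavoidable over kernels, and its running time has the optimal exponent of $|\mathcal C|$ for all four distances. The best dependence of the running time on $t$ remains open.

## A. Proofs

We drop the index $t$ when it is fixed, and use two dual formulas. For $\chi^2$ and $|g|\le F$ (Iyengar, 2005),

$$V(\epsilon,g;p,\mathcal C)=\max_{a\in[-F,F]}\Big\{p^\top(g\wedge a)-\sqrt{2\epsilon\operatorname{Var}_p(g\wedge a)}\Big\}.\tag{4}$$

Both $\mathcal W$ and TV are transport costs, the latter with $\operatorname{cost}(z,c)=2\cdot\mathbb 1[z\ne c]$. When $\operatorname{supp}p\subseteq\mathcal Z$, linear programming duality gives

$$V(\epsilon,g;p,\mathcal Z)=\sup_{\nu\ge0}\{p^\top g_\nu^{\mathcal Z}-\nu\epsilon\},\qquad g_\nu^{\mathcal Z}(z):=\min_{c\in\mathcal Z}\{g(c)+\nu\operatorname{cost}(z,c)\}.\tag{5}$$

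### A.1. Proof of Proposition 1

For TV, sort the values of $u$ on $\operatorname{supp}\hat p$. Then move mass $\min(\epsilon/2,1)$ from the highest values to a minimizer of $u$ on $\mathcal Z$.

For $\chi^2$, sort the same values. Between consecutive values, the objective in (4) is an affine function minus the square root of a quadratic. Prefix sums give its coefficients, so each interval takes constant time.

A linear function can be minimized over a product of simplices, subject to one further linear inequality, in time linear in the number of variables (Dyer, 1984; Zemel, 1984). For $\mathcal W$, the problem over transport plans has this form, with at most $t|\mathcal Z|$ variables.

For MMD, each problem (3) has this form with a single simplex. We take a basic solution $q_j$, which has at most two nonzero entries. After $M\hat p$ is computed on $\mathcal Z$ in $O(t|\mathcal Z|)$ time, each update of $Mz_j$ and $\|z_j\|_M$ costs $O(|\mathcal Z|)$.

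By Cauchy–Schwarz, every point of the ball of radius $\rho$ around $\hat p$ satisfies the inequality in (3). This proves the upper bound. Since $\|q_j-\hat p\|_M\le2$,

$$\|z_j\|_M^2\le\|z_{j-1}\|_M^2+2\rho\|z_{j-1}\|_M+4\le(\|z_{j-1}\|_M+\rho)^2+4.$$

Induction gives $\|z_j\|_M\le j\rho+2\sqrt j$. So $t^{-1}\sum_jq_j$ is within $\rho+2/\sqrt t$ of $\hat p$, which proves the lower bound. □

### A.2. Proof of Proposition 2

Fix $t$ and $x$, and condition on everything preceding the draw of $\hat p$. Then $p$, $\epsilon$, and $u=u_x^t$ are fixed. In each case below, the failure probability is at most $4te^{-L_t}$. This suffices, because

$$\sum_{t\ge1}4t|\mathcal X|e^{-L_t}=\frac\delta8\sum_{t\ge1}t^{-2}\le\frac\delta4.\tag{6}$$

**TV and $\mathcal W$.** For $\mathcal W$, the functions $u_\nu^{\mathcal C}$ take values in $[-F,F]$ and are nondecreasing in $\nu$. Lemma 9 and (5) give $|V(\epsilon,u;\hat p,\mathcal C)-V_t(u)|\le\eta_t$.

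For TV, apply Lemma 9 to the family $\{(u\vee a)\wedge b:a,b\in[-F,F]\}$. Its superlevel sets at height $s$ are among $\emptyset$, $\{u>s\}$, and $\mathcal C$. The family contains every $(u\vee a)_\nu^{\mathcal C}$, so

$$|V(\epsilon,u\vee a;\hat p,\mathcal C)-V_t(u\vee a)|\le\eta_t\quad\text{for all }a\in[-F,F].\tag{7}$$

Take $a=-F$. For both distances, the claim now follows from $V_t(u)\ge V_t(f_x)$.

**$\chi^2$.** The case $t=1$ is trivial, since $\eta_1\ge2F$. For $t\ge2$, choose $t$ grid points so that every $a\in[-F,F]$ is within $F/t$ of one of them. At each grid point, each of the following fails with probability at most $2e^{-L}$:

- The sample mean of $u\wedge a$ is within $F\sqrt{2L/t}$ of its mean (Hoeffding's inequality).
- The square root of its unbiased sample variance is within $2F\sqrt{2L/(t-1)}$ of its standard deviation (Maurer & Pontil, 2009, Theorem 10).

Replacing the unbiased variance by $\operatorname{Var}_{\hat p}$ changes the square root by at most $F/t$. Means and standard deviations are 1-Lipschitz in $a$. So their errors are at most $4F\sqrt{L/t}$ and $7F\sqrt{L/t}$, uniformly in $a$. By (4),

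$$|\alpha_t(u)-V_t(u)|\le(4+7\sqrt{2\epsilon})F\sqrt{L/t}\le\eta_t.$$

**MMD.** We have $\mathbb E\|\hat p-p\|_M\le t^{-1/2}$, and changing one draw changes this norm by at most $2/t$. By McDiarmid's inequality, $\|\hat p-p\|_M\le3\sqrt{L/t}$ except with probability $e^{-L}$. Then $\mathcal U_t$ lies in the ball of radius $\rho$ around $\hat p$, and Proposition 1 gives $\alpha_t(u)\le V_t(u)$.

For the lower bound, let $\zeta:=\kappa+5\sqrt{L/t}$ and $\varphi(s):=V(s,f_x;p,\mathcal C)$. Proposition 1 and the triangle inequality give $\alpha_t(u)\ge\varphi(\epsilon+\zeta)$ in either mode. Since $\varphi$ is convex,

$$\varphi(\epsilon)-\varphi(\epsilon+\zeta)\le\frac{\zeta}{\epsilon+\zeta}\big(\varphi(0)-\varphi(\epsilon+\zeta)\big)\le\zeta\min\{\|f_x\|_{M^{-1}},2F/\epsilon\}\le\frac{\zeta D_t}2.\tag{8}$$

In mode FULL, $\zeta=8\sqrt{L/t}$, so the right-hand side is $\eta_t$. □

### A.3. Proof of Proposition 3

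Let $q^*$ attain $V_t(f_{x_t})$. For part 1, take $w=q=p_t^*$ and apply (2) to both $p_t^*$ and $q^*$. For part 2, take $w=q=q^*$, and note that $P\ge F$ makes the gap nonnegative.

For part 3, take $q=q^*$. The resulting gap is

$$(q^*-w)^\top(F\mathbf 1-f_{x_t})\le2F(1-\mathbf 1^\top w).$$

For $\chi^2$, let $w:=q^*\wedge2p_t^*$, which is 2-covered. Write $q^*=p_t(1+a)$ and $p_t^*=p_t(1+b)$, where $\|a\|_{p_t},\|b\|_{p_t}\le\sqrt{2\epsilon_t}$. Using $(z-1)_+\le z^2/4$,

$$1-\mathbf 1^\top w=p_t^\top(a-2b-1)_+\le\tfrac14\|a-2b\|_{p_t}^2\le\tfrac92\epsilon_t.\qquad\square$$

### A.4. Proof of Theorem 4

For any $h\le P$ and any feasible pair $(q,w)$ in the definition of $G_t$,

$$V_t(h)\le q^\top h\le w^\top f_{x_t}+P(1-\mathbf 1^\top w)+w^\top(h-f_{x_t})_+.$$

Cauchy–Schwarz therefore gives, for every $\lambda\ge1$,

$$V_t(h)-V_t(f_{x_t})\le G_t(\lambda,P)+\sqrt\lambda\,\|(h-f_{x_t})_+\|_{p_t^*}.\tag{9}$$

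Work on the events of Proposition 2 and Lemma 8, and let $s_t:=\|\sigma_t(x_t,\cdot)\|_{p_t^*}$. By the choice of $x_t$,

$$\max_xV_t(f_x)\le\alpha_t(u_{x_t}^t)+\eta_t\le V_t(u_{x_t}^t)+2\eta_t.$$

Apply (9) with $h=u^t_{x_t}$ and $P=F$. The regret in iteration $t$ is at most $G_t(\lambda)+2\sqrt\lambda\beta_ts_t+2\eta_t$. Sum over $t$, using Lemma 8 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. □

### A.5. Proof of Theorem 5

In the dual, restricting the adversary to $\mathcal Z_t$ yields a function that is constrained to lie below the confidence bound only on $\mathcal Z_t$. We show that it cannot exceed $f$ by much under $p^*$.

Let $\phi$ and $\phi_M$ be finite-dimensional feature maps of $k$ and $k_M$, with $\phi_M:=0$ for TV. The observed contexts are i.i.d. from $p^*$. For every $x$ and $t\ge2$, apply Lemmas 10 and 11 with $m=t-1$ and $L=L_t$. In Lemma 10 use

$$\psi(c):=\tfrac1{\sqrt3}\big(1,\ \phi_M(c),\ f(x,c)/F\big),$$

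and in Lemma 11 use $\psi(c):=\phi(x,c)$. Together with the sampling event of Appendix A.2, the failure probability for each $(x,t)$ is at most $(2t+1)e^{-L_t}$. By (6), all these events and that of Lemma 8 hold with probability at least $1-\delta$.

Fix $t\ge2$, and put $x=x_t$ and $u=u_x^t$. Let $\bar p$ be the empirical distribution of $c_1,\dots,c_{t-1}$. We have $\sigma_t^2=\phi^\top A\phi$ with $A=(I+\sum_{i<t}\phi(x_i,c_i)\phi(x_i,c_i)^\top)^{-1}$. Lemma 11 is uniform in $A$, so

$$\|\sigma_t(x,\cdot)\|_{\bar p}\le2s_t+3\sqrt{L_t\gamma_t/t}.$$

Consider any $h=a+\langle v,\phi_M\rangle$ with $|a|\le F+\|v\|$ and $h\le u$ on $\mathcal Z_t$. Then $h-f_x=\langle\theta,\psi\rangle$ for $\theta=\sqrt3(a,v,-F)$, and $\|\theta\|\le\sqrt6(F+\|v\|)$. At every observed context, $(h-f_x)_+\le2\beta_t\sigma_t(x,\cdot)$. Lemma 10 yields

$$\|(h-f_x)_+\|_{p^*}\le E_t+\frac{32L_t\|v\|}{\sqrt t},\qquad E_t:=36\beta_ts_t+54\beta_t\sqrt{\frac{L_t\gamma_t}t}+\frac{32FL_t}{\sqrt t}.\tag{10}$$

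**TV.** Let $a:=\min_{\mathcal Z_t}u$. On $\operatorname{supp}\hat p_t$, both $u_\nu^{\mathcal Z_t}$ and $(u\vee a)_\nu^{\mathcal C}$ equal $u\wedge(a+2\nu)$. By (5) and (7), $\alpha_t(u)\le V_t(u\vee a)+\eta_t$. Moreover,

$$(u\vee a)-f_x\le(u-f_x)+(a-f_x)_+.$$

Apply (9) to $u\vee a$, and (10) to the constant function $a$. This gives

$$\alpha_t(u)-V_t(f_x)\le G_t(\lambda)+\sqrt\lambda(2\beta_ts_t+E_t)+\eta_t.\tag{11}$$

**MMD.** For each $v$, let $a_v:=\min_{\mathcal Z_t}(u-\langle v,\phi_M\rangle)$ and $h_v:=a_v+\langle v,\phi_M\rangle$. Then $h_v\le u$ on $\mathcal Z_t$ and $|a_v|\le F+\|v\|$. By the minimax theorem,

$$V(\rho_t,u;\hat p_t,\mathcal Z_t)=\min_{q\in\mathcal P(\mathcal Z_t)}\sup_v\big\{q^\top u+(\hat p_t-q)^\top\langle v,\phi_M\rangle-\rho_t\|v\|\big\}=\sup_v\big\{\hat p_t^\top h_v-\rho_t\|v\|\big\}.$$

This value is at least $-F$, while $\hat p_t^\top h_v\le F$. So the supremum is attained at some $v$ with $\|v\|\le2F/\epsilon_t$. For this $v$, we have $h_v\le\hat p_t^\top h_v+2\|v\|\le P_t$ on all of $\mathcal C$.

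Every $q\in\mathcal U_t$ satisfies $\|q-\hat p_t\|_M\le\rho_t-32L_t/\sqrt t$. By Proposition 1,

$$\alpha_t(u)\le\hat p_t^\top h_v-\rho_t\|v\|\le V_t(h_v)-32L_t\|v\|/\sqrt t.$$

Applying (9) and (10) to $h_v$ gives

$$\alpha_t(u)-V_t(f_x)\le G_t(\lambda,P_t)+\sqrt\lambda E_t+\frac{64(\sqrt\lambda-1)FL_t}{\epsilon_t\sqrt t}.\tag{12}$$

**Summation.** For TV, restricting the support can only raise the score. For MMD, (8) applies with $\zeta\le40L_t/\sqrt t$. In both cases, the choice of $x_t$ gives

$$\max_{x'}V_t(f_{x'})\le\alpha_t(u)+20D_tL_t/\sqrt t.$$

Add this to (11) or (12) and sum over $t$. The first iteration costs at most $2F$. By Lemma 8, $\sum_t(2\beta_ts_t+E_t)=O(\sqrt{L_T}\,\Gamma_T+FL_T\sqrt T)$, which completes the proof. □

### A.6. Proof of Theorem 6

Given $0\le h\le2F$, define for each $i\in\mathcal X$

$$f^{(i)}(x,c):=F-h(c)\mathbb 1[x\ne i],\qquad\text{and let}\qquad k:=\frac1{|\mathcal X|F^2}\sum_if^{(i)}\otimes f^{(i)}.$$

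These satisfy the stated bounds. Under $f^{(i)}$, every action other than $i$ has regret $\max_{q\in\mathcal U}q^\top h$.

For part 2, take $h=2F\,\mathbb 1[p^*=0]$. The law of the observations does not depend on $i$, and averaging over $i$ proves the claim.

For part 1, let $\eta:=\sigma/\sqrt T\le2F$, and let $h$ attain

$$\omega:=\max\{q^\top h:q\in\mathcal U,\ 0\le h\le2F,\ \|h\|_{p^*}\le\eta\}.$$

The Kullback–Leibler divergence between the laws of the two histories is at most $T\eta^2/(2\sigma^2)=1/2$. By Pinsker's inequality, the two error probabilities sum to at least $1/2$ in every iteration. So one of the two functions gives $\mathbb ER_T\ge\omega T/4$.

It remains to relate $\omega$ to $\Delta$. Fix $q\in\mathcal U$, and let $w$ range over $0\le w\le q$ with $w\ll p^*$. The minimax theorem gives

$$\min_w\big\{\eta\|w/p^*\|_{p^*}+2F(1-\mathbf 1^\top w)\big\}=\max_{g\ge0,\ \|g\|_{p^*}\le\eta}\ \min_w\big\{w^\top g+2F\,\mathbf 1^\top(q-w)\big\}\le\omega.$$

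The last step holds because the inner minimum is $q^\top g'$, where $g'$ equals $g\wedge2F$ on $\operatorname{supp}p^*$ and $2F$ elsewhere.

Set $\lambda:=(\omega/\eta)^2$. The constant function $\eta$ shows that $\lambda\ge1$. The minimizing $w$ is $\lambda$-covered and satisfies $2F(1-\mathbf 1^\top w)\le\omega$. Since $q$ was arbitrary, $\sigma\sqrt{\lambda T}+2FT\Delta(\lambda)\le2\omega T$. □

### A.7. Proof of Theorem 7

In both parts, $k:=f\otimes f$ and the contexts are listed in uniformly random order. It suffices to bound the regret averaged over the random instance.

**Part 1.** Let $\mathcal X$ consist of $4T$ points on the Euclidean unit circle, and let $f(x,c):=-\mathbb 1[x=c]$. The *null list* contains the origin, all of $\mathcal X$, and enough other points of the circle to reach size $|\mathcal C|$. The actual list is obtained by choosing $x^\circ\in\mathcal X$ uniformly and overwriting its entry with a new point of the circle.

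Let $p_t$ be the point mass at the origin. Use margin $1$ for TV, $1/2$ for $\mathcal W$, and $1/\sqrt2$ for MMD with $M=I$. In each case, the largest mass that can be placed on a given point of the circle is $1/2$. So $x^\circ$ has value $0$ and every other action has value $-1/2$.

Let $p_t^*$ be uniform on the origin and $x_t$ if $x_t\in\mathcal C$, and let $p_t^*=p_t$ otherwise. This is a worst-case distribution for $x_t$, so $G_t(1)=0$.

Couple the runs on the two lists. They agree until the algorithm probes the entry of $x^\circ$ or selects $x^\circ$. In the null run, at least $3|\mathcal C|/4$ entries always remain unrevealed, and they are in uniformly random order. The probes therefore find at most

$$\frac{|\mathcal C|}8\cdot\frac{4T}{3|\mathcal C|/4}=\frac{2T}3$$

new points of $\mathcal X$ in expectation, and at most $T$ points are selected. The null run is independent of $x^\circ$. So with probability at least $7/12$, the actual run never selects $x^\circ$, and $\mathbb ER_T\ge7T/24\ge T/4$.

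**Part 2.** We use a parity version of the moment-matching method for sublinear-time lower bounds (cf. Raskhodnikova et al., 2009). Draw a uniform bit $b$. Independently for each group $i\le n$, draw labels $\ell_{i1},\dots,\ell_{ir}\in\{0,1\}$ uniformly, subject to the number of zeros having parity $b$. With $\Lambda:=2^{r+2}T$, the contexts are

$$\big((\Lambda+1)i+j/r,\ \ell_{ij}\big)\in\mathbb R^2,\qquad i\le n,\ j\le r.$$

Use the $\ell_\infty$ norm and margin 1. Distances are at most 1 within a group and at least $\Lambda$ between groups. Let $f(1,c)$ be the label of $c$, and let $f(2,c):=2^{-r-1}$.

Let $\vartheta$ be the fraction of groups with no zero. Moving each group's mass to one of its lowest-labeled points is feasible. The resulting distribution is $r$-covered and gives action 1 the value $\vartheta$. At most $1/\Lambda$ mass can move between groups, so

$$\vartheta-1/\Lambda\le V_t(f_1)\le\vartheta.$$

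Since $f_2$ is constant, $G_t(r)\le1/\Lambda$ for either action.

If $b=1$, then $\vartheta=0$ and action 2 is better by $2^{-r-1}$. If $b=0$, then $n\vartheta$ is binomial with success probability $2^{1-r}$. By Chebyshev's inequality, $\vartheta\ge2^{-r}$ except with probability $2^{r+1}/n\le1/8$. In that case, action 1 is better by at least $2^{-r-2}$.

Count the observed contexts as probes, so that there are $Q\le\frac12|\mathcal C|^{1-1/r}$ in total. Each newly revealed entry is a uniformly random unseen pair $(i,j)$. Its label is a fair bit under both values of $b$, unless it completes a group. The two runs can therefore be coupled to agree unless some group is fully revealed. This has probability at most

$$n(Q/|\mathcal C|)^r\le2^{-r}/r\le1/8.$$

Hence $\Pr(x_t=2\mid b=0)+\Pr(x_t=1\mid b=1)\ge7/8$ for every $t$, and

$$\mathbb ER_T\ge\tfrac12\big(\tfrac78-\tfrac18\big)2^{-r-2}T\ge2^{-r-4}T.\qquad\square$$

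### A.8. Lemmas

Convexity gives, for any random variable $Z\in[0,1]$,

$$\mathbb Ee^{-Z}\le\exp\big(-(1-e^{-1})\mathbb EZ\big).\tag{13}$$

**Lemma 8.** *With probability at least $1-3\delta/4$, we have $f_x\le u_x^t\le f_x+2\beta_t\sigma_t(x,\cdot)$ for all $x$ and $t$, and $\sum_{t\le T}2\beta_ts_t\le\Gamma_T$ for all $T$.*

*Proof.* By Lemma 1 of Kirschner et al. (2020), $|\mu_t-f|\le\beta_t\sigma_t$ everywhere and for all $t$, with probability at least $1-\delta/2$. Since $|f|\le F$, this gives the first claim.

Given everything preceding the draw of $c_t$, the variable $\sigma_t^2(x_t,c_t)\in[0,1]$ has mean $s_t^2$. By (13) and Ville's inequality, with probability at least $1-\delta/4$, for all $T$,

$$(1-e^{-1})\sum_{t\le T}s_t^2\le\sum_{t\le T}\sigma_t^2(x_t,c_t)+\log\tfrac4\delta\le\frac{\gamma_T}{\log2}+\log\tfrac4\delta.$$

The last step uses $z\log2\le\log(1+z)$ on $[0,1]$ and $\sum_{t\le T}\log(1+\sigma_t^2(x_t,c_t))=\log\det(I+K_{T+1})$. So $\sum_ts_t^2\le4(\gamma_T+\log\frac4\delta)$. Cauchy–Schwarz and $\beta_t\le\beta_T$ finish the proof. □

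**Lemma 9.** *Let $\mathcal H$ be a family of functions $\mathcal C\to[-F,F]$ such that, for each $s$, the sets $\{h>s\}$ with $h\in\mathcal H$ are totally ordered by inclusion. Let $\hat p$ be the empirical distribution of $t$ independent draws from $p$, and let $L\ge1$. With probability at least $1-e^{-L}$,*

$$\sup_{h\in\mathcal H}|(\hat p-p)^\top h|\le4F\sqrt{L/t}.$$

*Proof.* We have $(\hat p-p)^\top h=\int_{-F}^F(\hat p-p)(\{h>s\})\,ds$. For each $s$, order $\mathcal C$ so that these sets are initial segments. The largest deviation over initial segments exceeds $z$ with probability at most $2e^{-2tz^2}$ (Massart, 1990), so its mean is at most $\sqrt{\pi/(2t)}$. The supremum in the lemma therefore has mean at most $2F\sqrt{\pi/(2t)}$. By McDiarmid's inequality, it exceeds its mean by more than $F\sqrt{2L/t}$ with probability at most $e^{-L}$. □

In the last two lemmas, $\bar p$ is the empirical distribution of $m$ independent draws $c_1,\dots,c_m$ from $p^*$. The map $\psi$ is fixed and takes values in a Euclidean unit ball, and $L\ge1+\log m$.

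Lemma 10 is an optimistic rate of the kind studied by Srebro et al. (2010). The algorithm needs explicit constants, which we obtain by the margin argument of Langford & Shawe-Taylor (2002).

**Lemma 10.** *With probability at least $1-me^{-L}$, every $h=\langle\theta,\psi\rangle$ satisfies*

$$\|h_+\|_{p^*}\le9\|h_+\|_{\bar p}+9\|\theta\|L/\sqrt m.$$

*Proof.* By homogeneity, assume $\|\theta\|=1$. Let $J:=\max(1,\lceil\log_4m\rceil)\le\min(m,L)$ and $\tau_j:=2^{-j}$. Fix $\tau\in\{\tau_1,\dots,\tau_J\}$. Put $S_{\theta'}:=\{c:\langle\theta',\psi(c)\rangle\ge2\tau\}$ and $\Pi_\theta:=\mathcal N(\theta,\frac{\tau^2}{2L}I)$.

By (13), the variable $\exp\{m[(1-e^{-1})p^*(S_{\theta'})-\bar p(S_{\theta'})]\}$ has mean at most 1 for each $\theta'$. Average over $\theta'\sim\Pi_0$, then apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-e^{-L}$, for all $\theta$,

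$$(1-e^{-1})\,\mathbb E_{\Pi_\theta}p^*(S_{\theta'})\le\mathbb E_{\Pi_\theta}\bar p(S_{\theta'})+\frac{\operatorname{KL}(\Pi_\theta\|\Pi_0)+L}m.$$

Here the divergence equals $L/\tau^2$. Under $\Pi_\theta$, a context belongs to $S_{\theta'}$ with probability at least $1/2$ if $h(c)\ge2\tau$, and at most $e^{-L}\le1/m$ if $h(c)\le\tau$. Since $1+L\le L/(2\tau^2)$,

$$p^*(h\ge2\tau)\le3.2\,\bar p(h>\tau)+\frac{4.8L}{\tau^2m}.$$

Take a union bound over the $J$ scales. Pointwise,

$$h_+^2\le\frac4m+16\sum_j\tau_j^2\,\mathbb 1[h\ge2\tau_j],\qquad\sum_j\tau_j^2\,\mathbb 1[h>\tau_j]\le\tfrac43h_+^2.$$

It follows that

$$\|h_+\|_{p^*}^2\le69\|h_+\|_{\bar p}^2+\frac{4+77JL}m\le81\|h_+\|_{\bar p}^2+\frac{81L^2}m.\qquad\square$$

**Lemma 11.** *Let $\Sigma:=\mathbb E_{p^*}\psi\psi^\top$ and $\bar\Sigma:=\mathbb E_{\bar p}\psi\psi^\top$. With probability at least $1-me^{-L}$, for all $0\preceq A\preceq I$,*

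$$\operatorname{tr}(A\bar\Sigma)\le e\operatorname{tr}(A\Sigma)+\frac{4L}m\log\det(I+m\bar\Sigma).$$

*Proof.* Let $H:=m\Sigma+LI$ and $Y_i:=LH^{-1/2}\psi(c_i)\psi(c_i)^\top H^{-1/2}$, and put $Y:=\sum_iY_i$. Then $0\preceq Y_i\preceq I$, $\mathbb EY\preceq LI$, and $\operatorname{tr}\mathbb EY\le m$. For independent matrices $0\preceq Y_i\preceq I$, the matrix Chernoff argument (Tropp, 2012, Lemmas 3.4 and 5.8) gives

$$\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}e^{(e-1)\mathbb EY}.$$

By convexity of the exponential on $[0,L]$, it follows that $\mathbb E\operatorname{tr}(e^Y-I)\le\frac mL(e^{(e-1)L}-1)$. Markov's inequality yields

$$\Pr(\|Y\|\ge eL)\le\frac mL\cdot\frac{e^{(e-1)L}-1}{e^{eL}-1}\le me^{-L}.$$

Outside this event, $\bar\Sigma-e\Sigma\preceq(eL/m)I$. Also $\bar\Sigma-e\Sigma\preceq\bar\Sigma$. Let $\bar\lambda_j$ be the eigenvalues of $\bar\Sigma$. By Weyl's monotonicity theorem,

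$$\operatorname{tr}\big(A(\bar\Sigma-e\Sigma)\big)\le\sum_j\min\Big\{\frac{eL}m,\bar\lambda_j\Big\}\le\frac{eL}{m\log2}\sum_j\log(1+m\bar\lambda_j).$$

Since $e/\log2<4$, the claim follows. □
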